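\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{makecell}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Doubly exponential generalized Nash equilibrium seeking from exact measurements in regular monotone games, with a matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a generalized Nash equilibrium (GNE) can be approached by players who measure only values. The $N$ players are numbered and act in synchronous rounds. Each of them measures exactly its own cost, its own local constraints and the coupled equality constraints. No player observes another strategy or sends a message. A seeking algorithm is designed for monotone $C^3$ games with polynomially bounded second derivatives and a regular variational GNE. For almost every choice of the dither parameters and from every initial point, the strategies played in round $t$ are eventually within $\exp(-n^{t/(10n^2)})$ of the GNE, where $n$ is the number of strategies and constraints. Conversely, a random strongly monotone $C^3$ game is constructed in which the error of every algorithm, even a randomized and centralized one, is almost surely at least $\exp(-N^{O(t/N^2)})$ for large $t$. Hence, with $O(N)$ constraints, the optimal number of rounds for accuracy $\varepsilon\to0$ is $\Theta\big((N^2/\ln N)\ln\ln(1/\varepsilon)\big)$, and communication saves at most a constant factor in the worst case. Quadratic games, stubborn players and local convergence in nonmonotone games are treated as special cases.
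\end{abstract}

\section{Introduction}
Generators in a power grid, users of a congested network and firms in a market each pursue their own objective under constraints that they share. The natural operating point of such a system is a generalized Nash equilibrium (GNE). Often the agents have no model of their costs and must find this point by trying strategies and measuring the outcome. Every trial is made on the running system, so the number of measurements is the basic price of equilibrium seeking.

Extremum seeking control (ESC) estimates gradients by adding dither signals to the strategies. It was applied to Nash equilibria in \cite{Frihauf} and to GNE in \cite{Krilasevic}. Xiao, Cai and Wei \cite{Xiao}, whose work is the starting point of this paper, asked for a scheme that handles unknown local constraints and a coupled equality constraint, converges non-locally, and leaves no steady-state oscillation. Their players exchange Lagrange multipliers, and their error estimate retains a term inversely proportional to the dither frequency. For a single agent, exact exponential convergence at a fixed frequency was obtained in \cite{Yilmaz}. In discrete time, payoff-based learning reaches the Nash equilibrium \cite{Bravo,Drusvyatskiy,Ba} or the GNE \cite{Tatarenko} of a strongly monotone game at polynomial rates.

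A central solver with accurate measurements can be much faster. Newton's method doubles the number of correct digits in each iteration, and reusing a Jacobian for several steps is more efficient still \cite{Shamanskii,Brent}. Two questions arise. The first is whether players who only measure values can attain this speed. A player's Newton step depends on the gradients and Hessians of other players, including players who do not appear in its cost. The second is whether any method can be faster. Upper limits on the order of convergence are classical for one equation \cite{BWW}, and a lower bound of order $\ln\ln(1/\varepsilon)$ is known for second-order optimization \cite{Arjevani}. These results do not say how the number of measurements must grow with the number of players. Both questions are answered here, and Table~\ref{tab} places the answers among earlier results.

\begin{table}[!t]
\caption{Seeking algorithms that use only measured values}
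\label{tab}
\centering
\begin{tabular}{c|ccc}
\hline
 & \makecell{several\\ players} & \makecell{coupled\\ constraints} & error at time $t$\\
\hline
\cite{Frihauf} & $\checkmark$ & $\times$ & small residual\\{}
\cite{Krilasevic,Xiao} & $\checkmark$ & $\checkmark$ & small residual\\{}
\cite{Bravo,Drusvyatskiy,Ba} & $\checkmark$ & $\times$ & $t^{-c}$\\{}
\cite{Tatarenko} & $\checkmark$ & $\checkmark$ & $t^{-c}$\\{}
\cite{Yilmaz}, fixed frequency & $\times$ & $\times$ & $e^{-ct}$\\
Theorem \ref{th1} & $\checkmark$ & $\checkmark$ & $\exp(-n^{t/(10n^2)})$\\
\hline
\end{tabular}
\end{table}

The contributions are the following.

1) An algorithm without messages is shown to converge globally and doubly exponentially in smooth monotone games with polynomially bounded second derivatives and a regular GNE, for almost all dither parameters (Theorem~\ref{th1}). The bound applies to the strategies actually played, dithers included. The algorithm needs no constant of the game and no knowledge of who influences whom. Its main device is an \emph{echo}, in which each player feeds the measured response of its cost back into its own dither. A linear filter, which the player calibrates from its own measurements, turns $O(n)$ rounds of echo into its component of the Newton step.

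2) For every finite order of smoothness $p\geq3$, every algorithm is shown to need $\Omega\big((N^2/\ln(pN))\ln\ln(1/\varepsilon)\big)$ rounds in some strongly monotone game (Theorem~\ref{th2}). For fixed $p$ and $O(N)$ constraints, this matches Theorem~\ref{th1} in both $\varepsilon$ and $N$. The bound also shows that the methods of \cite{Shamanskii,Brent} for nonlinear equations have optimal efficiency up to a constant factor. To the best of our knowledge, both the superlinear rate without communication and this lower bound are new.

Several ingredients are borrowed. The reuse of a Jacobian is due to Shamanskii \cite{Shamanskii}, and the extragradient step to Korpelevich \cite{Korpelevich}. Recovering network data from the history of one node goes back to \cite{Sundaram}, and creating observability by generic local feedback goes back to \cite{Corfmat}. That payoffs can carry information between players is familiar from finite games \cite{Babichenko}. Nested local perturbations are a standard tool for lower bounds \cite{NY}.

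The rates are asymptotic in $t$. They require synchronous rounds and accurate measurements, so they do not supersede results that tolerate persistent noise or keep every iterate feasible. As in \cite{Xiao}, the constraints are met in the limit.

Section II states the problem. Section III gives the algorithm and the two main theorems. Section IV treats three special cases, Section V works through an example, and Section VI concludes.

\section{Problem Formulation}
\subsection{Notations}
The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The $a$th coordinate vector is $e_a$, and $\partial_a$ is the corresponding partial derivative. The vector of ones is $\boldsymbol 1$, and $\col(\cdot)$ stacks its arguments. The $j$th largest singular value of a linear map $L$ is $s_j(L)$, and $L|_V$ is the restriction of $L$ to a subspace $V$. The projection of $\mathbb R$ onto $[-c,c]$ is $\sat_c$, and $[r]^+=\max\{r,0\}$.

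\subsection{Problem Formulation}
There are $N\geq2$ players. Given $x_{-i}$, player $i$ solves
\begin{equation}\label{op}
\begin{array}{l}
\min_{x_i\in\mathbb R}\ J_i(x_i,x_{-i})\\
\text{s.t. }\ g_{ij}(x_i)\leq0,\ j=1,\ldots,m_i,\qquad Ex=d,
\end{array}
\end{equation}
where $E\in\mathbb R^{\ell\times N}$. The case $E=\boldsymbol1^T$ is the problem of \cite{Xiao}, and $\ell=0$ is an ordinary Nash game. A GNE is a profile $x^*$ such that every $x_i^*$ solves \eqref{op} given $x^*_{-i}$. As in \cite{Xiao}, the target is a variational GNE, at which all players have the same multiplier for $Ex=d$. Let $F=\col(\partial_1J_1,\ldots,\partial_NJ_N)$ and
\[
n=N+\textstyle\sum_{i=1}^Nm_i+\ell .
\]

In round $t=1,2,\ldots$, player $i$ chooses $x_i(t)$. It then measures $J_i(x(t))$, $g_{ij}(x_i(t))$ and $Ex(t)-d$, and nothing else. The functions $J_i$, $g_{ij}$ and the data $E$, $d$ are unknown.

Collect the strategies and multipliers in $z=\col(x,\eta,\mu)\in\mathbb R^n$, and call each coordinate a \emph{node}. The players know $n$ and the indices of the nodes they run. Node $a$ is given the cost
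\[
\mathcal L_a(z)=
\begin{cases}
J_i+\sum_j\eta_{ij}g_{ij}+\mu^T(Ex-d), & z_a=x_i,\\
-\eta_{ij}g_{ij}(x_i), & z_a=\eta_{ij},\\
-\mu_l(Ex-d)_l, & z_a=\mu_l .
\end{cases}
\]
Player $i$ runs the nodes $x_i$ and $\eta_{ij}$, and a copy of each node $\mu_l$. It can compute their costs from its measurements. The copies of $\mu_l$ start from a common value, see the same costs and follow the same deterministic rule, so they always agree. It therefore suffices to design an algorithm in which node $a$ chooses $z_a$ and measures $\mathcal L_a(z)$ in each round. We then say that $z$ is \emph{played}.

Let $\mathcal P$ be the set of nodes $\eta_{ij}$, let $Z=\{z: z_a\geq0,\ a\in\mathcal P\}$, and let $G_a=\partial_a\mathcal L_a$. Define $R_a(z)=\min\{z_a,G_a(z)\}$ for $a\in\mathcal P$ and $R_a=G_a$ otherwise. The zeros of $R$ are the \emph{KKT points}, that is, the solutions of the variational inequality of $G$ on $Z$. For $S\subset\mathcal P$, define $R^S_a(z)=z_a$ for $a\in S$ and $R_a^S=G_a$ otherwise.

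\begin{definition}
A set $S$ is \emph{admissible} for a KKT point $z^*$ if
\[
\{a\in\mathcal P:G_a(z^*)>0\}\subset S\subset\{a\in\mathcal P:z_a^*=0\}.
\]
In that case $R^S(z^*)=0$. The point $z^*$ is \emph{regular} if the Jacobian $A^S$ of $R^S$ at $z^*$ is invertible for every admissible $S$.
\end{definition}

\begin{assumption}\label{as1}
The functions $J_i$ and $g_{ij}$ are $C^3$, their second derivatives are bounded by a polynomial in $\|x\|$, and every $g_{ij}$ is convex.
\end{assumption}

\begin{assumption}\label{as2}
$(x-y)^T(F(x)-F(y))\geq0$ for all $x,y$, and there is a regular KKT point $z^*=\col(x^*,\eta^*,\mu^*)$.
\end{assumption}

Monotonicity makes $J_i$ convex in $x_i$, so $x^*$ is a variational GNE. The map $G$ is monotone on $Z$, because it is the sum of $\col(F,0,0)$ and the saddle operator of a convex-concave function. Strict complementarity is not assumed.

\begin{lemma}\label{l1}
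Let Assumption \ref{as1} hold.

(i) Suppose that $F$ is strongly monotone and the constraints are feasible. If the rows of $E$ and the gradients of the local constraints active at the variational GNE are linearly independent, then Assumption \ref{as2} holds.

(ii) Under Assumption \ref{as2}, every bounded set admits $c>0$ such that $\|R(z)\|\geq c\|z-z^*\|$ on that set.
\end{lemma}

Proof: (i) Strong monotonicity gives a unique variational GNE, and linear independence gives its multipliers. Let $S$ be admissible, let $A^S\zeta=0$, and let $\xi$ be the $x$-part of $\zeta$. For each $a$, either $\zeta_a=0$ or $(G'(z^*)\zeta)_a=0$. Hence
\[
0=\zeta^TG'(z^*)\zeta=\xi^TF'(x^*)\xi+\textstyle\sum_{i,j}\eta_{ij}^*g_{ij}''(x_i^*)\xi_i^2,
\]
which forces $\xi=0$. The $x$-rows of $A^S\zeta=0$ are now a linear relation among the rows of $E$ and the gradients of the local constraints outside $S$. These constraints are active, so $\zeta=0$.

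(ii) For $z$ near $z^*$, the set $S=\{a\in\mathcal P:z_a\leq G_a(z)\}$ is admissible, and $R(z)=R^S(z)=A^S(z-z^*)+O(\|z-z^*\|^2)$. This gives the bound near $z^*$, so $z^*$ is isolated. The solution set of a continuous monotone variational inequality is convex \cite[Theorem 2.3.5]{FP}. Thus $z^*$ is the only zero of $R$, and compactness completes the proof. $\hfill\blacksquare$

\section{Main results}
\subsection{The Seeking Algorithm}
The design parameters are two vectors $u,\lambda\in\mathbb R^n$, of which node $a$ uses only $u_a$ and $\lambda_a$. The rounds are grouped into epochs $k=1,2,\ldots$, and epoch $k$ uses
\[
h=h_k=\exp(-n^k),\quad \gamma_k=k^{-1/4},\quad \beta_k=\ln(k+2).
\]
Let $\Pi_k$ be the projection onto $Z\cap[-\beta_k,\beta_k]^n$, which acts on each coordinate separately. The algorithm is built from two routines.

\emph{Sweep at $z$} ($n+1$ rounds). The points $z$ and $z+h^2e_b$, $b=1,\ldots,n$, are played. Node $a$ computes
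\[
\hat G_a(z)=h^{-2}\big(\mathcal L_a(z+h^2e_a)-\mathcal L_a(z)\big).
\]

\emph{Echo of $v$ at $\bar z$} ($4(n-1)$ rounds). Node $a$ starts from $v_a^0=v_a$. For $s=0,\ldots,n-2$, the four points below are played, and node $a$ computes
\begin{equation}\label{echo}
\begin{split}
v_a^{s+1}=\lambda_av_a^s+h^{-2}\big[&\mathcal L_a(\bar z+hu+hv^s)-\mathcal L_a(\bar z+hu)\\
&-\mathcal L_a(\bar z+hv^s)+\mathcal L_a(\bar z)\big].
\end{split}
\end{equation}
Its \emph{record} is $\mathcal E_a(v)=\col(v_a^0,\ldots,v_a^{n-1})$.

Epoch $k$ transforms an estimate $z^k$ into $z^{k+1}$ in three steps.

\emph{Step 1 (extragradient).} Two sweeps give
\begin{align*}
z'&=\Pi_k(z^k),\qquad z''=\Pi_k(z'-\gamma_k\hat G(z')),\\
\bar z&=\Pi_k(z'-\gamma_k\hat G(z'')).
\end{align*}
All echoes of the epoch are taken at $\bar z$.

\emph{Step 2 (calibration).} After a sweep at $\bar z$, let $S=\{a\in\mathcal P:\bar z_a\leq\hat G_a(\bar z)\}$. For the rest of the epoch, put $\hat R_a(z)=z_a$ for $a\in S$ and $\hat R_a(z)=\hat G_a(z)$ otherwise. For $b=1,\ldots,n$, one sweep and one echo give node $a$ the $b$th column of a matrix $W_a$, namely
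\begin{equation}\label{cal}
W_ae_b=\mathcal E_a\big(h^{-1}(\hat R(\bar z+he_b)-\hat R(\bar z))\big).
\end{equation}
Node $a$ takes as its filter $w_a$ the least-norm minimizer of $\|W_a^Tw-e_a\|$ over $\|w\|\leq\beta_k$.

\emph{Step 3 (correction).} Starting from $z=\bar z$, the nodes repeat $n$ times one sweep, one echo and the update
\begin{equation}\label{cor}
z_a^+=z_a-\sat_{k^{-2}}\big(w_a^T\mathcal E_a(\hat R(z))\big).
\end{equation}
The result is $z^{k+1}$.

Throughout, node $a$ needs only the $a$th coordinate of each played point and its own measurements. An epoch lasts $3(n+1)+2n(5n-3)=10n^2-3n+3<10n^2$ rounds.

\begin{theorem}\label{th1}
Suppose that Assumptions \ref{as1}--\ref{as2} hold. Then, for almost every $(u,\lambda)\in\mathbb R^{2n}$ and every initial estimate $z^1$, the played strategies satisfy
\begin{equation}\label{rate}
\|x(t)-x^*\|\leq\exp\big(-n^{t/(10n^2)}\big)
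\end{equation}
for all sufficiently large $t$.
\end{theorem}

The proof uses three lemmas. They assume only that the data are $C^3$ and that $z^*$ is a regular KKT point. Constants may depend on the game and on $(u,\lambda)$, but not on $k$. Define
\[
B_{ab}=u^T\nabla^2\mathcal L_a(z^*)e_b,\qquad M=\diag\{\lambda\}+B,
\]
and let $\mathcal O_a$ be the matrix with rows $e_a^TM^s$, $s=0,\ldots,n-1$. Near $z^*$ the echo is close to $v^{s+1}=Mv^s$, so the record is close to $\mathcal O_av$. The matrix $\mathcal O_a$ may be singular. The first lemma shows that the record still contains what node $a$ needs.

\begin{lemma}\label{l2}
For almost every $(u,\lambda)$, each node $a$ and each admissible $S$ admit a vector $w_a^S$ with $(w_a^S)^T\mathcal O_aA^S=e_a^T$.
\end{lemma}

Proof: If $c\neq b$ and $A^S_{cb}\neq0$, then $\partial_c\partial_b\mathcal L_c(z^*)\neq0$, so $B_{cb}$ is a nonzero linear form in $u$. Fix $u$ outside the kernels of these forms. Draw an edge $b\to c$ whenever $B_{cb}\neq0$, and let $\mathcal A$ consist of $a$ and all nodes with a path to $a$. The rows of $M$ and $A^S$ indexed by $\mathcal A$ are supported in $\mathcal A$. Thus $A^S$ is block triangular, and $e_a^T(A^S)^{-1}$ is supported in $\mathcal A$ too. It suffices to show that, for almost every $\lambda$, the rows $e_a^TM^s$, $s<|\mathcal A|$, form a basis of $\mathbb R^{\mathcal A}$. Their determinant is a polynomial in $\lambda$, so one good value of $\lambda$ is enough. From now on all matrices are restricted to $\mathcal A$.

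Take distinct $\lambda_b$ and a small $\epsilon>0$. For each $b$, the matrix $\diag\{\lambda\}+\epsilon B$ has a simple eigenvalue $\nu_b=\lambda_b+O(\epsilon)$ and an eigenvector $\pi^b$ with $\pi^b_b=1$. For $c\neq b$,
\[
\pi^b_c=\frac{\epsilon}{\nu_b-\lambda_c}\sum_{c'}B_{cc'}\pi^b_{c'} .
\]
Let $b\neq a$, and let $l$ be the distance from $b$ to $a$. Iterating the last identity gives
\begin{equation}\label{paths}
\pi^b_a=\epsilon^l\sum_{b=c_0\to\cdots\to c_l=a}\ \prod_{s=1}^l\frac{B_{c_sc_{s-1}}}{\lambda_b-\lambda_{c_s}}+O(\epsilon^{l+1}).
\end{equation}
A shortest path is determined by its set of nodes, since $c_s$ has distance $s$ from $b$. Different paths therefore give different monomials in the independent variables $(\lambda_b-\lambda_c)^{-1}$, $c\neq b$. So the sum in \eqref{paths} is a nonzero rational function of $\lambda$.

Choose $\lambda$ at which none of these sums vanishes, and then $\epsilon$ small. All $\pi_a^b$ are nonzero. For $\tilde M=\diag\{\lambda/\epsilon\}+B$ we have $e_a^T\tilde M^s\pi^b=(\nu_b/\epsilon)^s\pi_a^b$. These numbers form an invertible Vandermonde matrix with its columns scaled by nonzero factors. Hence $\lambda/\epsilon$ is a good value, and Fubini's theorem completes the proof. $\hfill\blacksquare$

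Fix $(u,\lambda)$ as in Lemma \ref{l2}. Write $r_k=\|z^k-z^*\|$ and $\bar r=\|\bar z-z^*\|$.

\begin{lemma}\label{l3}
There are $\delta,C_1>0$ such that, for all large $k$, every update \eqref{cor} with $\bar r\leq\delta$ and $r:=\|z-z^*\|\leq\delta$ satisfies
\begin{equation}\label{one}
\|z^+-z^*\|\leq\iota r+C_1\beta_k\big((\bar r+r)r+h_k\big),
\end{equation}
where $\iota=0$ if $r\leq k^{-2}$ and $\iota=1$ otherwise.
\end{lemma}

Proof: Near $z^*$, Taylor's formula gives
\begin{equation}\label{e1}
\hat G=G+O(h^2),\qquad \hat R=R^S+O(h^2).
\end{equation}
In particular, $S$ is admissible if $\delta$ is small and $k$ is large. The difference quotient in \eqref{echo} equals
\[
\int_0^1\!\!\int_0^1u^T\nabla^2\mathcal L_a(\bar z+\sigma hu+\sigma'hv^s)v^s\,d\sigma\,d\sigma' ,
\]
and the Hessians are locally Lipschitz. By induction on $s$, for $v$ in a bounded set, all $v^s$ are bounded and
\begin{equation}\label{e2}
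\mathcal E_a(v)=\mathcal O_av+O(\bar r\|v\|+h).
\end{equation}
By \eqref{e1}, the argument of $\mathcal E_a$ in \eqref{cal} is $A^Se_b+O(\bar r+h)$. Therefore $W_a=\mathcal O_aA^S+O(\bar r+h)$. For large $k$, the vector $w_a^S$ has norm at most $\beta_k$, and its residual in Step 2 is $O(\bar r+h)$. The residual of $w_a$ is no larger. Since $\|w_a\|\leq\beta_k$,
\[
w_a^T\mathcal O_aA^S=e_a^T+O(\beta_k(\bar r+h)).
\]
Next, $\hat R(z)=A^S(z-z^*)+O(r^2+h^2)$. Together with \eqref{e2}, this yields
\[
w_a^T\mathcal E_a(\hat R(z))=z_a-z_a^*+O\big(\beta_k((\bar r+r)r+h)\big).
\]
The saturation is $1$-Lipschitz, so $|z_a^+-z_a^*|$ is at most $[|z_a-z_a^*|-k^{-2}]^+$ plus the same error term. This proves \eqref{one}. $\hfill\blacksquare$

\begin{lemma}\label{l4}
There is $k_0$ such that, if $r_k\leq k^{-3}$ for some $k\geq k_0$, then \eqref{rate} holds for all large $t$.
\end{lemma}

Proof: Put $\omega_k=2r_k+2\sqrt{h_k}$. For $k_0$ large, the hypothesis gives $\omega_k\leq k^{-2}$. Consider any epoch $k\geq k_0$ with $\omega_k\leq k^{-2}$. We have $z^*=\Pi_k(z^*)=\Pi_k(z^*-\gamma_kG(z^*))$, the map $G$ is locally Lipschitz, and $\gamma_k\to0$. Hence $z'$, $z''$ and $\bar z$ lie within $2r_k+h_k\leq\omega_k$ of $z^*$. If $r\leq\omega_k$, then \eqref{one} gives
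\[
\|z^+-z^*\|\leq2C_1\beta_k\omega_kr+C_1\beta_kh_k\leq\omega_k,
\]
because $2C_1\beta_k\omega_k\leq\frac12$ and $C_1\beta_kh_k\leq\sqrt{h_k}$. This estimate thus applies to all $n$ corrections, and
\[
r_{k+1}\leq(2C_1\beta_k)^n\omega_k^{n+1}+2C_1\beta_kh_k .
\]
For $k_0$ large, $(2C_1\beta_k)^n\sqrt{\omega_k}\leq(2C_1\beta_k)^n/k\leq\frac14$. Also $h_{k+1}\leq h_k^2$. It follows that
\[
\omega_{k+1}\leq\max\{\omega_k^{n+1/2},\sqrt{h_k}\}\leq(k+1)^{-2},
\]
so the argument applies to every later epoch.

The positive numbers $\psi_k=n^{-k}\ln(1/\omega_k)$ satisfy
\[
\psi_{k+1}\geq\min\{(1+\tfrac1{2n})\psi_k,\tfrac1{2n}\}.
\]
Therefore $\omega_k\leq\exp(-n^{k-1}/2)$ for all large $k$. The dithers have size $O(h_k)$, so every point played in epoch $k$ is within $O(\omega_k)$ of $z^*$. An epoch is shorter than $10n^2$ rounds, so the epoch $k$ of round $t$ satisfies $k-t/(10n^2)\to\infty$. This gives \eqref{rate}. $\hfill\blacksquare$

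Proof of Theorem \ref{th1}: By Assumption \ref{as1}, there are numbers $L_k$, polynomial in $\beta_k$, such that $G$ is $L_k$-Lipschitz and $\|\hat G-G\|\leq L_kh_k^2$ on $[-\beta_k,\beta_k]^n$. Take $k$ so large that $z^*$ lies in this box and $\gamma_kL_k\leq\frac12$. Let $y''$ and $\bar y$ be the points that Step 1 would produce with $G$ in place of $\hat G$. Then $\|\bar z-\bar y\|\leq h_k$ for large $k$. The extragradient inequality for a monotone $L_k$-Lipschitz map \cite[Lemma 12.1.10]{FP} reads
\begin{equation}\label{eg}
\|\bar y-z^*\|^2\leq\|z'-z^*\|^2-(1-\gamma_k^2L_k^2)\|z'-y''\|^2 .
\end{equation}
Moreover $\|z'-z^*\|\leq r_k$, and Step 3 moves the estimate by at most $n^{3/2}k^{-2}$. Hence $r_{k+1}\leq r_k+h_k+n^{3/2}k^{-2}$, and $r_k$ is bounded. Constants may now depend on this bound.

For large $k$, the limits $\pm\beta_k$ are thus inactive. The $a$th coordinate of $z'-y''$ is then $\min\{z_a',\gamma_kG_a(z')\}$ for $a\in\mathcal P$ and $\gamma_kG_a(z')$ otherwise. Since $z'\in Z$ and $\gamma_k\leq1$, we get $\|z'-y''\|\geq\gamma_k\|R(z')\|$. By \eqref{eg} and Lemma \ref{l1}(ii), there is $c>0$ with
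\begin{equation}\label{contr}
\bar r\leq(1-ck^{-1/2})r_k+h_k .
\end{equation}

A nonnegative sequence with $r_{k+1}\leq(1-ck^{-1/2})r_k+O(k^{-s})$ is $O(k^{1/2-s})$, as induction shows. We use this fact twice. First, \eqref{contr} and the bound on Step 3 give $r_k=O(k^{-3/2})$. Consequently $\bar r$ and all errors $r$ in Step 3 are $O(k^{-3/2})$. By Lemma \ref{l3}, each correction then multiplies the error by at most $1+O(\beta_kk^{-3/2})$ and adds $O(\beta_kh_k)$. With \eqref{contr},
\[
r_{k+1}\leq(1-\tfrac c2k^{-1/2})r_k+O(k^{-4})
\]
for large $k$. Hence $r_k=O(k^{-7/2})$, and Lemma \ref{l4} applies. $\hfill\blacksquare$

\begin{remark}
The excluded values of $(u,\lambda)$ play the role of the resonant frequencies in ESC. They depend on the game, and a single draw from any density avoids them with probability one. The players never have to detect, or agree, that the fast phase has begun.
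\end{remark}

\begin{remark}
The algorithm does not exploit infinite precision. Suppose that the measurements in epoch $k$ have errors of at most $h_k^4$, and that all players get the same reading of $Ex-d$. Then \eqref{e1}, \eqref{e2} and the bound $\|\hat G-G\|\leq L_kh_k^2$ remain valid with larger constants, and so does Theorem \ref{th1}.
\end{remark}

\subsection{Optimality of the Rate}
In this subsection, an \emph{algorithm} is any measurable rule that chooses $x(t)$ from the earlier measurements of all players and from a random seed independent of the game. This allows a central coordinator with unlimited memory and computation.

\begin{theorem}\label{th2}
Let $N\geq2$ and $p\geq3$ be integers. There is a random function $f\in C^p(\mathbb R^N)$ with the following properties.

(i) All derivatives of $f(x)-\frac12\|x\|^2$ up to order $p$ have norm at most $\frac12$. The game $J_1=\cdots=J_N=f$, either without constraints or with the single constraint $\sum_ix_i=0$, is strongly monotone and satisfies Assumptions \ref{as1}--\ref{as2}.

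(ii) For every algorithm, with probability one,
\begin{equation}\label{low}
\|x(t)-x^*\|\geq\exp\big(-(pN)^{2048\,t/N^2}\big)
\end{equation}
for all sufficiently large $t$. This remains true if, in any round, the algorithm may ask for one directional derivative of $f$ at $x(t)$ instead of the value.
\end{theorem}

The core of the proof is that fewer than $q^2/256$ adaptive measurements cannot accurately locate the minimizer of a quadratic in $q$ variables. This does not follow from counting unknowns, because $2q$ values suffice to verify a correct guess. We use the following theorem of Wongkew \cite{Wongkew}. For a nonzero polynomial on a Euclidean space, the points within distance $\delta$ of its zero set fill at most a fraction $C\delta/\varrho$ of any ball of radius $\varrho$, where $C$ depends only on the degree and the dimension.

Let $\Theta$ be the space of pairs $\theta=(b,H)$, where $b\in\mathbb R^q$ and $H\in\mathbb R^{q\times q}$ is symmetric, with $\|\theta\|^2=\|b\|^2+\|H\|_F^2$.

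\begin{lemma}\label{l5}
Let $D$ be symmetric with $\|D-I\|\leq\frac1{20}$, and let $0<\rho\leq\frac1{20}$. Let $\theta$ be uniformly distributed on $\mathbb B=\{\|\theta\|\leq\rho\}$, and put $y(\theta)=-(D+H)^{-1}b$. If $\hat y$ is computed from the values of $t<q^2/256$ adaptively chosen linear functionals of $\theta$, then
\[
\Pr\{\|\hat y-y(\theta)\|\leq\rho^{2t+2}\}\leq C\rho ,
\]
where $C$ depends only on $q$.
\end{lemma}

Proof: Let $V_j$ be the common kernel of the first $j$ functionals. Given the first $j$ answers, $\theta$ is uniform on the section $\mathbb B\cap(\theta+V_j)$. This follows by induction, since each functional is fixed once the earlier answers are given.

For $y\in\mathbb R^q$, define $L_y:\Theta\to\mathbb R^q$ by $L_y(b,H)=b+Hy$. If $\theta$ and $\theta'=(b',H')$ lie in $\mathbb B$ and $v=y(\theta')-y(\theta)$, then
\begin{equation}\label{id}
(D+H')v=-L_{y(\theta)}(\theta'-\theta),\quad \|D+H'-I\|\leq\tfrac1{10}.
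\end{equation}
Write $s_i(\theta,V)=s_i(L_{y(\theta)}|_V)$ and $\kappa=\lfloor q/16\rfloor$. We show that $s_{\kappa+1}(\theta,V_j)\geq\rho^{2j}$ for all $j\leq t$ with high probability.

\emph{1) Thin sets are unlikely.} Call $\mathcal B\subset\mathbb B$ \emph{thin along $V$} if every $\theta\in\mathcal B$ admits a unit vector $\xi\in V$ with $\theta+7\rho^2\xi\notin\mathcal B$. Suppose that $\mathcal B$ is determined by the first $j$ answers, is thin along $V_j$, and is described by sign conditions on polynomials whose number and degrees are bounded in terms of $q$. We claim that $\Pr\{\theta\in\mathcal B\}\leq C\rho$.

Work in the affine space $\theta+V_j$. There, the boundary of $\mathcal B$ lies in the zero set of the product of those defining polynomials that do not vanish identically. By thinness, every point of $\mathcal B$ is within $7\rho^2$ of this boundary. The section is a ball of radius $\varrho\geq(\rho^2-\|\theta\|^2)^{1/2}$. By Wongkew's theorem, the conditional probability of $\mathcal B$ is at most $C\rho^2/\varrho$. The expectation of $(1-\|\theta\|^2/\rho^2)^{-1/2}$ is finite and depends only on $q$, which proves the claim.

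The two sets used below are semialgebraic jointly in $\theta$ and their parameters, a subspace being represented by its orthogonal projector. By the Tarski--Seidenberg theorem, they have descriptions of the required kind.

\emph{2) A gap between singular values defines a thin set.} Let $q>16$, let $V$ have codimension less than $q^2/256$, and let $\sigma>0$. We claim that
\[
\mathcal B(V,\sigma)=\{\theta\in\mathbb B: s_\kappa(\theta,V)\geq\sigma,\ s_{\kappa+1}(\theta,V)<\rho^2\sigma\}
\]
is thin along $V$.

Let $K_v(b,H)=Hv$, so that $K_v=L_{y+v}-L_y$. This map has $\|K_v\|\leq\|v\|$ and $\|K_v\|_F^2=\frac{q+1}2\|v\|^2$. Take an orthonormal basis $(b_l,H_l)$ of $V^\perp$, and put $Q=\sum_lH_l^2$. Then
\begin{equation}\label{hs}
\|K_v|_V\|_F^2=\tfrac{q+1}2\|v\|^2-v^TQv .
\end{equation}
In particular $\|Q\|\leq q$. Also $\tr Q<q^2/256$. So the span $X$ of the eigenvectors of $Q$ with eigenvalues at least $q/8$ has $\dim X<q/32\leq\kappa$.

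Let $\theta\in\mathcal B(V,\sigma)$. On some $\kappa$-dimensional subspace of $V$ we have $\|L_{y(\theta)}\xi\|\geq\sigma\|\xi\|$. Since $\dim X<\kappa$, this subspace contains a unit vector $\xi$ with $L_{y(\theta)}\xi\perp X$. Suppose that $\theta'=\theta+7\rho^2\xi$ also lies in $\mathcal B(V,\sigma)$. Put $v=y(\theta')-y(\theta)$ and $\tilde v=-7\rho^2L_{y(\theta)}\xi$. By \eqref{id}, $\|\tilde v-v\|\leq\|v\|/10$. Hence
\begin{equation}\label{vlow}
\|v\|\geq\|\tilde v\|/1.1>6\rho^2\sigma .
\end{equation}
Because $\tilde v\perp X$,
\[
\|Q^{1/2}v\|\leq\sqrt{q/8}\,\|\tilde v\|+\sqrt q\,\|v-\tilde v\|\leq\tfrac12\sqrt q\,\|v\| .
\]
Then \eqref{hs} gives
\[
\tfrac q4\|v\|^2\leq\|K_v|_V\|_F^2\leq2\kappa\|v\|^2+q\,s_{2\kappa+1}(K_v|_V)^2 .
\]
As $2\kappa\leq q/8$, we obtain $s_{2\kappa+1}(K_v|_V)\geq\|v\|/3>2\rho^2\sigma$. On the other hand, Weyl's inequality gives
\[
s_{2\kappa+1}(K_v|_V)\leq s_{\kappa+1}(\theta',V)+s_{\kappa+1}(\theta,V)<2\rho^2\sigma .
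\]
This contradiction proves the claim.

\emph{3) Induction over the measurements.} Let $\Omega_j$ be the event $s_{\kappa+1}(\theta,V_j)\geq\rho^{2j}$. The event $\Omega_0$ is certain, because $L_y(b,0)=b$. Let $1\leq j\leq t$, which forces $q>16$. Since $V_j$ has codimension at most one in $V_{j-1}$, interlacing gives $s_\kappa(\theta,V_j)\geq s_{\kappa+1}(\theta,V_{j-1})$. On $\Omega_{j-1}\setminus\Omega_j$ we therefore have $\theta\in\mathcal B(V_j,\rho^{2j-2})$. By 1) and 2), $\Omega_t$ fails with probability at most $tC\rho$.

Finally, consider the set of $\theta\in\mathbb B$ with $s_1(\theta,V_t)\geq\rho^{2t}$ and $\|y(\theta)-\hat y\|\leq\rho^{2t+2}$. Move such a $\theta$ by $7\rho^2$ along a top singular direction of $L_{y(\theta)}|_{V_t}$. Either it leaves $\mathbb B$ or, as in \eqref{vlow}, $y(\theta)$ moves by more than $6\rho^{2t+2}$. So this set is thin along $V_t$, and 1) completes the proof. $\hfill\blacksquare$

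Proof of Theorem \ref{th2}: Put $q=N-1$, $T=\lceil q^2/256\rceil$ and $K=2T(p+1)$. Then $N^2/1024\leq T\leq N^2/4$ and $K<(pN)^2$. For a small $\delta_0>0$, define
\[
\rho_j=\delta_j^{p+1},\qquad \delta_{j+1}=\rho_j^{2T}=\delta_j^K .
\]
Draw $\theta_j=(b_j,H_j)$, $j\geq0$, independently and uniformly from $\{\|\theta\|\leq\rho_j\}$. Fix a smooth function $\chi$ on $\mathbb R^q$ that has compact support in the open unit ball and equals one for $\|y\|\leq\frac12$. Start from $\varphi_0(y)=\frac12\|y\|^2$, $y_0=0$ and $D_0=I$, and set
\begin{align*}
\varphi_{j+1}(y_j+v)&=\varphi_j(y_j+v)+\chi(v/\delta_j)\big(b_j^Tv+\tfrac12v^TH_jv\big),\\
D_{j+1}&=D_j+H_j,\qquad y_{j+1}=y_j-D_{j+1}^{-1}b_j .
\end{align*}
Let $\mathbb U_j$ be the open ball with center $y_j$ and radius $\delta_j$. For small $\delta_0$, we have $\|D_j-I\|\leq\frac1{20}$ and $\|y_{j+1}-y_j\|\leq2\rho_j$, and $\mathbb U_{j+1}$ lies within distance $\delta_j/2$ of $y_j$. By induction, $\varphi_j$ is quadratic on $\mathbb U_j$, with Hessian $D_j$ and critical point $y_j$.

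The derivatives of $\varphi_{j+1}-\varphi_j$ up to order $p$ are $O(\rho_j\delta_j^{1-p})=O(\delta_j^2)$. So $\varphi_j$ converges in $C^p$ to a function $\varphi$, and the derivatives of $\varphi-\varphi_0$ have norm at most $\frac12$ if $\delta_0$ is small. The minimizer of $\varphi$ is $y^*=\lim y_j$, and $\|y^*-y_j\|\leq\delta_j/2$. Moreover, $\varphi=\varphi_j$ in a neighborhood of every point outside $\mathbb U_j$.

Let the columns of $U$ be an orthonormal basis of $\boldsymbol1^\perp$, and put
\[
f(x)=\varphi(U^Tx)+(\boldsymbol1^Tx)^2/(2N).
\]
With or without the constraint, the variational GNE is $x^*=Uy^*$. Lemma \ref{l1}(i) now gives (i).

For (ii), fix the seed of the algorithm. Let $\tau_j$ be the first round with $U^Tx(t)\in\mathbb U_j$, or $\infty$ if there is none. The sequence $\tau_j$ is nondecreasing. Up to and including round $\tau_{j+1}$, the algorithm plays the same points as it would with $\varphi_{j+1}$ in place of $\varphi$. Consider that second run, conditionally on $\theta_0,\ldots,\theta_{j-1}$. The answers before round $\tau_j$ do not depend on $\theta_j$. Every later answer, whether a value or a directional derivative, is a known affine function of $\theta_j$. For $0\leq s<T$, the point played in round $\tau_j+s$ is thus computed from $s<q^2/256$ linear functionals of $\theta_j$. Since $\delta_{j+1}\leq\rho_j^{2s+2}$, Lemma \ref{l5} with $D=D_j$ gives
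\[
\Pr\{\tau_j<\infty,\ \tau_{j+1}<\tau_j+T\}\leq TC\rho_j .
\]
These bounds are summable. By the Borel--Cantelli lemma, there is almost surely an integer $j_0$ such that $\tau_j>(j-j_0)T$ for all $j$. Given $t$, take $j=\lceil t/T\rceil+j_0$. Then $t<\tau_j$, so
\[
\|x(t)-x^*\|\geq\tfrac12\delta_j=\tfrac12\exp\big(-K^j\ln(1/\delta_0)\big).
\]
Because $K^{1/T}<(pN)^{2048/N^2}$, this implies \eqref{low} for large $t$. $\hfill\blacksquare$

\begin{remark}
Let $t_\varepsilon$ be the last round in which the error exceeds $\varepsilon$. For small $\varepsilon$, Theorems \ref{th1} and \ref{th2} give, respectively,
\[
t_\varepsilon\leq\frac{10n^2}{\ln n}\ln\ln\frac1\varepsilon,\qquad
t_\varepsilon\geq\frac{N^2}{2048\ln(pN)}\ln\ln\frac1\varepsilon-1 .
\]
By Fubini's theorem, each randomized algorithm obeys the second bound almost surely in some fixed game. For fixed $p$ and $n=O(N)$, the two bounds differ by a constant factor. This covers the setting of \cite{Xiao} with interval constraints, where $n=3N+1$.
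\end{remark}

\begin{remark}
A component of $\nabla f$ is a directional derivative, so Theorem \ref{th2} applies to the system $\nabla f(x)=0$. Hence no method for $N$ equations of fixed finite smoothness that uses only their values can guarantee an order of convergence above $1+O(\ln N/N)$ per evaluation of the whole system. The methods of \cite{Shamanskii,Brent} attain an order $1+\Omega(\ln N/N)$.
\end{remark}

\section{Special Cases}
\subsection{General Quadratic Cost Functions}
For quadratic costs, one calibration and one correction find the equilibrium exactly. The diagonal dominance assumed in \cite{Xiao} is not needed.

\begin{theorem}\label{th3}
Suppose that every $J_i$ is quadratic and convex in $x_i$, that there are no local constraints, and that the constant matrix $A=G'$ is invertible. For almost every $(u,\lambda)$, the players can find $x^*$ exactly in at most $7n^2$ rounds without communication. Conversely, for any $\alpha>0$, no algorithm that uses fewer than $(N-1)^2/256$ rounds finds $x^*$ with probability at least $\alpha$ in every strongly monotone quadratic game.
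\end{theorem}

Proof: Every $\mathcal L_a$ is quadratic. For any $h>0$, a sweep with central differences takes $2n$ rounds and returns $G$ exactly, and $\mathcal E_a(v)=\mathcal O_av$. Hence \eqref{cal} gives $W_a=\mathcal O_aA$ at any $\bar z$. By Lemma \ref{l2}, node $a$ can solve $W_a^Tw_a=e_a$. Since $G(\bar z)=A(\bar z-z^*)$,
\begin{equation}\label{exact}
z_a^*=\bar z_a-w_a^T\mathcal E_a(G(\bar z)).
\end{equation}
This takes $n+1$ sweeps and $n+1$ echoes, that is, $(n+1)(6n-4)\leq7n^2$ rounds.

For the converse, define $f$ as in the proof of Theorem \ref{th2}, but with $\varphi(y)=\frac12y^T(I+H)y+b^Ty$ and $(b,H)$ uniform on a ball of radius $\rho$. By Lemma \ref{l5}, the average probability of success is at most $C\rho$, which is below $\alpha$ for small $\rho$. $\hfill\blacksquare$

\subsection{Games with Stubborn Players}
A stubborn player keeps a fixed strategy and applies no dither. Substituting the fixed strategies into \eqref{op} gives a reduced game among the other players.

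\begin{theorem}
Suppose that the reduced game satisfies Assumptions \ref{as1}--\ref{as2}. Let the other players follow the algorithm unchanged, without knowing who is stubborn. For almost every $(u,\lambda)$ and every initial estimate, their strategies satisfy \eqref{rate} for all large $t$, where $x^*$ is the variational GNE of the reduced game.
\end{theorem}

Proof: Remove the strategy nodes and local multiplier nodes of the stubborn players. If $b$ is a removed node, nothing moves in its turn. The vector echoed in \eqref{cal} is then zero, so $W_ae_b=0$, and this column does not affect $w_a$. The remaining nodes thus execute the algorithm for the reduced game, with some idle rounds and with $n$ larger than the number of nodes. Longer records preserve Lemma \ref{l2}, and the rest of the proof of Theorem \ref{th1} is unchanged. $\hfill\blacksquare$

\subsection{Nonmonotone Games}
Monotonicity was used only to bring the estimate near $z^*$. Lemmas \ref{l2}--\ref{l4} therefore prove the following local result.

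\begin{theorem}
Let $z^*$ be a regular KKT point of any game with $C^3$ data. For almost every $(u,\lambda)$ there is $k_0$ with the following property. If the algorithm is started at an epoch $k\geq k_0$ with $\|z^k-z^*\|\leq k^{-3}$, then \eqref{rate} holds for all large $t$.
\end{theorem}

This includes equilibria that repel gradient play. It does not conflict with the impossibility results for uncoupled dynamics in \cite{Hart,Toonsi}, which concern smooth time-invariant rules.

\section{An Illustrative Example}
The following example is computed by hand and shows what the echo does. Three players have the costs
\[
J_i=\tfrac12x_i^2+3x_ix_{i+1}-c_ix_i,\qquad (c_1,c_2,c_3)=(7,11,6),
\]
with indices modulo three and no constraints. Let $(Px)_i=x_{i+1}$. Then $A=I+3P$ has two eigenvalues with real part $-\frac12$, so gradient play is unstable. The cost of player 1 involves neither $x_3$ nor $c_3$, yet $x_1^*$ depends on $c_3$.

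To keep the numbers simple, take $u=\frac13\boldsymbol1$ and $\lambda=-\frac43\boldsymbol1$. Then $B=\frac43I+P$ and $M=P$, so the record of player $i$ is $(v_i,v_{i+1},v_{i+2})$. Since $A^{-1}=(I-3P+9P^2)/28$, calibration gives every player the filter $w_i=(1,-3,9)/28$. At $\bar z=0$, the three records of $G(0)$ are $-(7,11,6)$, $-(11,6,7)$ and $-(6,7,11)$. Formula \eqref{exact} returns
\[
\tfrac{7-33+54}{28}=1,\qquad\tfrac{11-18+63}{28}=2,\qquad\tfrac{6-21+99}{28}=3,
\]
which is the Nash equilibrium.

\section{Conclusions}
For smooth monotone games with a regular GNE and $O(N)$ constraints, the asymptotic number of rounds of exact measurements needed for accuracy $\varepsilon$ has been shown to be of order $(N^2/\ln N)\ln\ln(1/\varepsilon)$. The upper bound is attained by synchronized players who exchange no messages, and the lower bound holds for a central coordinator. It remains open to find the sharp constant, to extend the lower bound to $C^\infty$ or analytic costs, and to bound the length of the transient uniformly over a class of games.

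\end{document}
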